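\documentclass[reqno,10pt]{article}
\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\medskip\par\noindent{\it Proof\ }:}{\hfill$\Box$\medskip\par}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Q{\mathbb{Q}}
\def\A{\mathcal{A}}
\def\be{\mathbf{e}}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}
\begin{center}
\sc\Large
Convergence of the Adaptive SOS Relaxation on Polytopes is Undecidable
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}
\begin{center}
\textbf{Abstract} \\
\smallskip
\begin{minipage}[t]{12cm}
The Adaptive SOS relaxation of Muramatsu, Waki and Tun\c{c}el shrinks Lasserre's relaxation by building each multiplier from the monomials of its own constraint. We ask when the resulting bounds still converge to the optimal value. We prove that no algorithm can tell, even for quadratic programs over full-dimensional polytopes with a bounded number of variables and constraints, where Lasserre's bounds always converge at a polynomial rate. The question is complete for the class $\Pi_2$ of the arithmetical hierarchy, so it is strictly harder than the halting problem. Moreover, no single computable rate is valid for all the convergent instances. We also show that the relaxation fails at every order for nonconvex quadratic programs over the standard simplex in three or more variables, and that explicit bounds on the variables always restore convergence.
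\end{minipage}
\end{center}

\section{Introduction}
\subsection{Adaptive SOS relaxation for POP}

Let $f,f_1,\ldots,f_m$ be real polynomials in $x=(x_1,\ldots,x_n)$, with $f_1,\ldots,f_m$ nonconstant. They define the Polynomial Optimization Problem (POP)
\[
f^*=\inf\{f(x): x\in K\},\qquad K=\{x\in\R^n: f_j(x)\ge0\ (j=1,\ldots,m)\}.
\]
Write $\Sigma$ for the cone of sums of squares (SOS) and $\Sigma_r$ for its elements of degree at most $2r$. Lasserre's relaxation \cite{Las01} of order $r$ maximizes $\rho$ subject to
\begin{equation}\label{eq:cert}
f-\rho=\sigma_0+\sum_{j=1}^m f_j\sigma_j,\qquad \sigma_0,\ldots,\sigma_m\in\Sigma,
\end{equation}
with all terms of degree at most $2r$. Its values tend to $f^*$ when the quadratic module generated by the $f_j$ is archimedean \cite{Put}. The error is then bounded by a negative power of $r$ \cite{BM}; see \cite{Blom} for recent work on the optimal exponents. The archimedean condition holds whenever the $f_j$ are affine and $K$ is a nonempty polytope \cite{JP}.

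Muramatsu, Waki and Tun\c{c}el \cite{MWT} proposed a smaller relaxation. Let $\tilde{\mathcal F}_j$ consist of $0$ and the exponents occurring in $f_j$. Let $\Sigma(k\tilde{\mathcal F}_j)$ be the cone of sums of squares of polynomials whose exponents are sums of $k$ elements of $\tilde{\mathcal F}_j$. Their {\it Adaptive SOS relaxation} of order $r$ has the value
\[
\rho^*(r)=\sup\left\{\rho:\ \mbox{(\ref{eq:cert}) holds with }\sigma_0\in\Sigma_r,\ \sigma_j\in\Sigma(\tilde r_j\tilde{\mathcal F}_j)\right\},
\qquad \tilde r_j=\left\lfloor \frac{r}{\deg f_j}-\frac12\right\rfloor .
\]
These values increase to $\rho^*(\infty)=\sup\{\rho: f-\rho\in\A\}$, where
\[
\A=\Sigma+\sum_{j=1}^m f_j\bigcup_{k\ge0}\Sigma(k\tilde{\mathcal F}_j).
\]
We say that the relaxation {\it converges} if $\rho^*(\infty)=f^*$. For affine $f_j$ the restriction is simple to state: {\it $\sigma_j$ may use only the variables that occur in $f_j$}, while $\sigma_0$ is unrestricted.

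\subsection{The problem of convergence}

It is noted in \cite{MWT} that $\rho^*(r)$ need not tend to $f^*$, and the authors rely on floating-point errors to close the gap. In their example of failure the quadratic module is not archimedean, so Lasserre's relaxation fails as well. In the example that they use to separate the two relaxations, the adaptive one is merely slower. This leaves a basic question open.

\begin{quote}
For a quadratic program over a polytope, can one tell from the data whether the Adaptive SOS relaxation converges?
\end{quote}

There are reasons to expect a positive answer. The archimedean property of a finitely generated quadratic module is decidable \cite{Wag}. Convergence of other sparse relaxations is guaranteed by checkable hypotheses, namely the running intersection property together with a ball constraint in each block \cite{Las06,GNS}. However, the cone $\A$ is not closed under multiplication by squares, so the theory of quadratic modules does not apply to it.

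\subsection{Contribution of this paper}

We show that the answer is negative, and we determine the exact degree of unsolvability: convergence is $\Pi_2$-complete. The strongest hardness result for convergence of such hierarchies that we know in the literature is due to Vargas \cite{Var}, who proved that deciding {\it finite} convergence of Lasserre's hierarchy is NP-hard. Our result concerns convergence in the limit. The instances are elementary as optimization problems: the objective is the product of two of the constraints, the optimal value is $0$, and Slater's condition holds. All values in this paper are taken in exact arithmetic.

Section \ref{sec:main} states the main results, derives a convergence criterion from the perturbation theorem of \cite{MWT}, and applies it to test problems of that paper. Sections \ref{sec:polytope} and \ref{sec:machine} contain the two halves of the proof of the main theorem. Section \ref{sec:conclusion} discusses related work.

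\section{Convergence of Adaptive SOS relaxation}\label{sec:main}
\subsection{Main results}

Let $W_0,W_1,\ldots$ be the standard list of the computably enumerable sets. Recall that a set of integers is in $\Pi_2$ if it is defined by a formula $\forall k\,\exists r\,P$ with $P$ decidable, and in $\Sigma_2$ if its complement is in $\Pi_2$. The set $\{e: W_e\mbox{ is infinite}\}$ is $\Pi_2$-complete, and hence is not in $\Sigma_2$ \cite[Chapter IV]{Soare}.

\begin{theorem}\label{th:main}
There are constants $n_0,m_0$ and an algorithm which, given $e\in\N$, returns affine polynomials $f_1,\ldots,f_m\in\Q[x_1,\ldots,x_n]$, with $n\le n_0$ and $m\le m_0$, having the following properties. The set $K$ is a polytope with nonempty interior, and the minimum of $f_1f_2$ on $K$ is $0$.
\begin{enumerate}
\item If $W_e$ is infinite, then the Adaptive SOS relaxation converges for every polynomial objective.
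\item If $W_e$ is finite, then $\rho^*(\infty)<0$ for the objective $f_1f_2$. Moreover, $\rho^*(\infty)=-\infty$ for some polynomial objective.
\end{enumerate}
\end{theorem}

Theorem \ref{th:main} is the combination of Theorem \ref{th:polytope} in Section \ref{sec:polytope} with Theorem \ref{th:machine} in Section \ref{sec:machine}. We first record its consequences.

\begin{corollary}\label{cor:main}
Consider quadratic programs with rational data, at most $n_0$ variables and at most $m_0$ linear constraints, whose feasible region is a polytope with nonempty interior.
\begin{enumerate}
\item Convergence of the Adaptive SOS relaxation for these programs is $\Pi_2$-complete. In particular, neither the convergent nor the nonconvergent programs can be enumerated by an algorithm.
\item Let $g(r)\to0$ be any computable sequence of positive rationals. For one of these programs, $\rho^*(r)$ tends to $f^*$ but $f^*-\rho^*(r)$ is not $O(g(r))$.
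\end{enumerate}
\end{corollary}
\begin{pf}
Given the data, $r$ and a rational $\epsilon$, the inequality $f^*-\rho^*(r)\le\epsilon$ is a first-order statement over the reals, so it is decidable by Tarski's theorem. Convergence means that for every $k$ there is $r$ with $f^*-\rho^*(r)\le 1/k$. It is therefore in $\Pi_2$, and Theorem \ref{th:main} gives completeness.

If part ii failed, then for the program of Theorem \ref{th:main} with objective $f_1f_2$ we would have
\[
W_e\mbox{ is infinite}\iff \exists C\in\N\ \ \forall r\ge C:\ \rho^*(r)\ge -Cg(r).
\]
The right-hand side is a $\Sigma_2$ condition, which is a contradiction.
\end{pf}

Thus the relaxation can converge, on one fixed quadratic program, with an error that is not $O(1/\log\log r)$.

\subsection{A criterion from the perturbed sums of squares theorem}

As in \cite{MWT}, put
\[
\Theta_r=1+\sum_{i=1}^n x_i^{2r},\qquad \Theta_{r,b}=1+\sum_{i=1}^n (x_i/b)^{2r}.
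\]
We write $p\preceq q$ if $q-p\in\A$. This relation is transitive, and it is compatible with sums and with multiplication by nonnegative constants. The next statement says that convergence holds exactly when $\A$ can absorb the perturbation used in \cite{MWT}.

\begin{proposition}\label{pr:crit}
Let $K$ be nonempty and compact. The Adaptive SOS relaxation converges for every objective if and only if there is $b\ge1$ such that $\Theta_r\preceq b^{2r}$ for infinitely many $r$.
\end{proposition}
\begin{pf}
Convergence for every objective means that $\A$ contains every polynomial that is positive on $K$. For large $b$, all the polynomials $b^{2r}-\Theta_r$ with $r\ge1$ are positive on $K$. This proves necessity.

For sufficiency, let $f>2\epsilon>0$ on $K$. We repeat the short argument for \cite[Theorem 1]{MWT}, because we need it on the box $B=[-b,b]^n$ for our value of $b$. Put $R_j=\max_B|f_j|$ and $\psi_k=-\sum_j f_j(1-f_j/R_j)^{2k}$, so that $-\psi_k\in\A$. On $B$ the functions $\psi_k$ increase with $k$. Their limit is $0$ on $B\cap K$ and $+\infty$ on $B\setminus K$. By compactness, $f-2\epsilon+\psi_k>0$ on $B$ for some $k$.

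Lasserre and Netzer \cite[Corollary 3.3]{LN} proved that if $p\ge0$ on $[-1,1]^n$ and $\epsilon>0$, then $p+\epsilon\Theta_r\in\Sigma$ for all large $r$. After scaling, this gives $f-2\epsilon+\psi_k+\epsilon\Theta_{r,b}\in\Sigma$ for all large $r$. Choose such an $r$ with $\Theta_r\preceq b^{2r}$. Then $\Theta_{r,b}\preceq2$, and hence $f\in\A$.
\end{pf}

\subsection{Boxes and simplices}

The following proposition applies to the box-constrained problems and to the copositivity problem of \cite[Section 3]{MWT}. Part i is in the spirit of known results with a ball constraint \cite{GNS,RVZ}. Part ii shows the mechanism of failure in its simplest form.

\begin{proposition}\label{pr:examples}
\begin{enumerate}
\item Suppose that $K\ne\emptyset$ and that, for every $i$, the constraints include some $x_i-\alpha_i\ge0$ and some $\beta_i-x_i\ge0$. Then the relaxation converges for every objective.
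\item Let $n\ge3$, and let the constraints be $x_i\ge0$ $(i=1,\ldots,n)$ and $\pm(1-\sum_i x_i)\ge0$. If $f$ is quadratic and is not convex on the hyperplane $\sum_i x_i=1$, then $\rho^*(r)=-\infty$ for all $r$.
\end{enumerate}
\end{proposition}
\begin{pf}
i. Choose $c\ge1$ larger than all $|\alpha_i|$ and $|\beta_i|$. The univariate polynomial $c^{2r}-x_i^{2r}$ is positive on $[\alpha_i,\beta_i]$. It therefore lies in the quadratic module of $\R[x_i]$ generated by the two bounds, which is contained in $\A$. So $\Theta_r\preceq(n+1)c^{2r}$, and Proposition \ref{pr:crit} applies.

ii. On the hyperplane, a certificate reads $f-\rho=\sigma_0+\sum_i x_i\sigma_i(x_i)$. Suppose that some $\sigma_i$ is nonconstant, and let $D\ge3$ be the largest degree of the terms $x_i\sigma_i(x_i)$. Since $D$ is odd, the restriction of $\sigma_0$ has degree less than $D$. Hence there is a nontrivial relation $\sum_i c_ix_i^D=0$ on the subspace $\sum_i x_i=0$. Substitute $x_n=-x_1-\cdots-x_{n-1}$. The mixed monomials give $c_n=0$, and then all $c_i$ vanish, a contradiction. So all $\sigma_i$ are constant. On the hyperplane, $f$ is then the sum of an affine function and a nonnegative quadratic, and hence is convex.
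\end{pf}

Part ii does not conflict with the experiments in \cite{MWT}, which were run in floating-point arithmetic and allow additional valid inequalities.

\section{From sparse linear systems to polytopes}\label{sec:polytope}

The proof of Proposition \ref{pr:examples} shows that, for affine constraints, a certificate of high degree needs a cancellation among the leading forms of the terms $f_j\sigma_j$. In this section we build polytopes on which such a cancellation is governed by a problem of linear algebra.

Let $\|p\|$ be the sum of the absolute values of the coefficients of a polynomial $p$, or of a vector of polynomials. A {\it sparse linear system} consists of nonzero linear forms $\ell_1,\ldots,\ell_J\in\Q[y_1,\ldots,y_N]$ and sets $S_1,\ldots,S_J\subseteq\{1,\ldots,N\}$. We require that $\ell_j\in\R[y_{S_j}]$, $|S_j|\ge2$ and $1\in S_1$. Define
\[
\nu_D=\min\Big\{\sum_{j=1}^J\|q_j\|:\ y_1^D=\sum_{j=1}^J\ell_jq_j,\ \ q_j\in\R[y_{S_j}]\mbox{ a form of degree }D-1\Big\},
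\]
with $\nu_D=\infty$ if there is no such identity.

\begin{theorem}\label{th:polytope}
From a sparse linear system and an integer $C_0\ge1$, one can compute affine $f_1,\ldots,f_m\in\Q[x_1,\ldots,x_n]$, with $n$ and $m$ bounded in terms of $N$ and $J$, such that $K$ is a polytope with nonempty interior, $\min_Kf_1f_2=0$, and the following hold.
\begin{enumerate}
\item If $\nu_D\le C_0^D$ for infinitely many odd $D$, then the relaxation converges for every objective.
\item If $\nu_D^{1/D}\to\infty$, then $\rho^*(\infty)<0$ for the objective $f_1f_2$, and $\rho^*(\infty)=-\infty$ for some objective.
\end{enumerate}
\end{theorem}

\subsection{Elementary estimates}

For quantities depending on $D\ge3$, we write $\alpha\lesssim\beta$ if $\alpha\le C^D\beta$ for an integer $C$ that does not depend on $D$ and can be computed from the fixed data. The norm $\|\cdot\|$ is submultiplicative. Hence, if $A$ is a fixed affine map with components $A_i$ and $\deg p\le D$, then
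\begin{equation}\label{eq:subst}
\|p\circ A\|\le\max\{1,\|A_1\|,\|A_2\|,\ldots\}^D\,\|p\|,
\end{equation}
so that $\|p\circ A\|\lesssim\|p\|$. Throughout, we put
\[
H(s,t)=\frac{s^D-t^D}{s-t}.
\]

\begin{lemma}\label{lem:sos}
Let $D=2r+1\ge3$.
\begin{enumerate}
\item If $q$ is a form of degree $2r$ in $Y_1,\ldots,Y_k$, then both polynomials $\|q\|\sum_iY_i^{2r}\pm q$ are SOS.
\item The form $2^DH(s,t)-t^{2r}-(s-t)^{2r}$ is SOS. In particular, $H$ is SOS.
\item A univariate polynomial that is nonnegative on $[0,\infty)$ equals $\sigma(s)+s\sigma'(s)$ with $\sigma,\sigma'$ SOS.
\end{enumerate}
\end{lemma}
\begin{pf}
Hurwitz \cite{Hur} proved that $\sum_i\alpha_iY_i^{2r}-2rY^\alpha$ is SOS when $|\alpha|=2r$. So $\sum_iY_i^{2r}-Y^\alpha$ is SOS. The same holds with a plus sign: either $Y^\alpha$ is a square, or we can change its sign by negating one variable. This proves i. For ii, use
\[
2H(s,t)=s^{2r}+t^{2r}+(s+t)^2\sum_{i=0}^{r-1}s^{2i}t^{2r-2-2i}
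\quad\mbox{and}\quad (s-t)^{2r}\le2^{2r-1}(s^{2r}+t^{2r}).
\]
They show that the binary form in ii is nonnegative, and so it is SOS. Part iii is classical.
\end{pf}

\subsection{The polytope}\label{subsec:construction}

Choose $\bar y\in\Q^N$ with $\bar y_1>0$ and all $\ell_j(\bar y)\neq0$. Changing the signs of some $\ell_j$ does not affect $\nu_D$, so we may assume that all $\ell_j(\bar y)>0$. Obtain $I_j$ from $S_j$ by deleting the index of one variable that occurs in $\ell_j$ and inserting the index $0$. We put $y_0=0$. Then $|I_j|\ge2$, and
\begin{equation}\label{eq:basis}
\ell_j\mbox{ and the }y_i\ (i\in I_j\setminus\{0\})\mbox{ form a basis of the linear forms in }y_{S_j}.
\end{equation}

The variables $x$ of the POP are $a_{ji}$ and $a'_{ji}$ for $1\le j\le J$ and $i\in I_j$, together with $v$, $u$ and $u'$. Let $X$ denote all of them except $u$ and $u'$. Let $V\subseteq\R^n$ be the subspace parametrized by $(y,z,u,u')\in\R^N\times\R^J\times\R^2$ through
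\begin{equation}\label{eq:param}
a_{ji}=z_j+y_i,\qquad a'_{ji}=z_j+y_i+\ell_j(y),\qquad v=y_1 .
\end{equation}
Define the linear forms
\[
d_j=\frac1{|I_j|}\sum_{i\in I_j}(a'_{ji}-a_{ji}),\qquad g_{ji}=a'_{ji}-a_{ji}-d_j .
\]
On $V$ we have $d_j=\ell_j$ and $g_{ji}=0$. By (\ref{eq:basis}), every $y_k$ with $k\in S_j$ agrees on $V$ with a linear combination of $d_j$ and the $a_{ji}$. In particular, $v$ agrees on $V$ with a combination of $d_1$ and the $a_{1i}$. Let $C_1$ be the sum of the absolute values of its coefficients.

It follows that each variable of $X$ occurs in some linear form vanishing on $V$, whereas $u$ and $u'$ occur in none. We can therefore find a rational basis $h_1,h_2,\ldots$ of the linear forms vanishing on $V$ such that each $h_k$ involves exactly the variables $X$. After multiplying the $h_k$ by a large integer, we have
\begin{equation}\label{eq:scale}
g_{ji}=\sum_k\mu_{jik}h_k\quad\mbox{with}\quad\sum_k|\mu_{jik}|\le1.
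\end{equation}
The constraints of the POP are
\begin{equation}\label{eq:polytope}
\begin{array}{c}
f_1=u'-u\ge0,\qquad f_2=1+\lambda v-u'\ge0,\qquad v\ge0,\\[3pt]
a_{ji}\ge0,\qquad d_j\ge0,\qquad u-a'_{ji}\ge0,\qquad 1\pm h_k\ge0 .
\end{array}
\end{equation}
Here $\lambda$ is a positive rational with $\lambda C_1<1$ and $4\lambda C_3\le1$. The constant $C_3$ is computed in the next subsection and does not depend on $\lambda$.

Take $y=\bar y$ and all $z_j$ large, and then scale down. This gives values $(y^0,z^0)$ at which all $a_{ji}$, $d_j$ and $v$ are positive and all $a'_{ji}<1/3$. With $u=1/3$ and $u'=2/3$, all the inequalities (\ref{eq:polytope}) are strict, so $K$ has interior points. With $u=u'=1+\lambda v$ we get a point of $K$ at which $f_1=f_2=0$ and all other inequalities are strict. Hence $\min_Kf_1f_2=0$.

A recession direction of $K$ lies in $V$ and satisfies $v\ge0$ and
\[
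0\le a_{ji}\le a_{ji}+d_j=a'_{ji}\le u\le u'\le\lambda v .
\]
So $v\le C_1\lambda v$, which forces $v=0$, and then the direction is zero. Thus $K$ is bounded.

\subsection{Proof of part i of Theorem \ref{th:polytope}}

Let $D=2r+1\ge3$ satisfy $\nu_D\le C_0^D$, and put $U=(2+\lambda v)^D$. No constant in this subsection depends on $\lambda$. For each pair $(j,i)$, consider the chain of affine polynomials
\[
0,\quad a_{ji},\quad a_{ji}+d_j,\quad a'_{ji}+1,\quad u+1,\quad u'+1,\quad 2+\lambda v .
\]
Let $t,s$ be consecutive members and let $\Delta=s-t$. We claim that $\Delta\,\sigma(s,t)\in\A$ for every SOS polynomial $\sigma$ in two variables. At every step except the third, $\Delta$ is a constraint whose variables include those of $s$ and $t$. At the third step, $\Delta=1+g_{ji}$. By (\ref{eq:scale}), this is a nonnegative combination of $1$ and the constraints $1\pm h_k$, whose multipliers may use all of $X$. This proves the claim.

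Consequently each of the six differences $s^D-t^D=\Delta H(s,t)$ lies in $\A$. Their sum is $U$, so each of them is $\preceq U$. Part ii of Lemma \ref{lem:sos} now gives
\begin{equation}\label{eq:slack}
\Delta\,(t^{2r}+\Delta^{2r})\preceq2^DU
\end{equation}
at every step of every chain.

\medskip\noindent{\it Step 1: bounding $\Theta_r$ by $U$.}
Part iii of Lemma \ref{lem:sos} gives $1\preceq U$, because $v\ge0$ is a constraint. It also gives $\Delta^{2r}\preceq1+\Delta^D$. By (\ref{eq:slack}), we obtain $\Delta^{2r}\preceq(2^D+1)U$. Furthermore $h_k^{2r}\preceq1\preceq U$, since
\[
1-h_k^{2r}=\tfrac12\left[(1-h_k)(1+h_k)^2+(1+h_k)(1-h_k)^2\right]\sum_{i=0}^{r-1}h_k^{2i}.
\]
The forms $a_{ji}$, $d_j$, $u-a'_{ji}$, $u'-u$ and $h_k$ span all linear forms in $x$. Write each variable as a combination of them, and apply part i of Lemma \ref{lem:sos} to the $2r$-th power of this combination. We obtain a computable integer $C_2$ with
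\begin{equation}\label{eq:theta}
\Theta_r\preceq C_2^D\,U .
\end{equation}

\noindent{\it Step 2: bounding $v^D$ by $U$.}
Take an identity $y_1^D=\sum_j\ell_jq_j$ with $\sum_j\|q_j\|\le C_0^D$. On $V$, each $q_j$ agrees with a form $\tilde q_j$ of degree $2r$ in $d_j$ and the $a_{ji}$. By (\ref{eq:subst}), we can take $\|\tilde q_j\|\lesssim1$, where the norm treats $d_j$ and the $a_{ji}$ as variables. The form $v^D-\sum_jd_j\tilde q_j$ vanishes on $V$. Expand it in a fixed basis of the linear forms in $X$ that contains the $h_k$, and use (\ref{eq:subst}) again. This gives
\[
v^D=\sum_jd_j\tilde q_j+\sum_kh_kp_k ,
\]
where the $p_k$ are forms of degree $2r$ in $X$ with $\|p_k\|\lesssim1$.

By part i of Lemma \ref{lem:sos} and by (\ref{eq:slack}) for the second step of the chains,
\[
d_j\tilde q_j\preceq\|\tilde q_j\|\,d_j\Big(d_j^{2r}+\sum_{i\in I_j}a_{ji}^{2r}\Big)\preceq\|\tilde q_j\|\,|I_j|\,2^DU .
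\]
Next let $P_k=\|p_k\|\sum_{x_i\in X}x_i^{2r}$. Both $P_k\pm p_k$ are SOS in $X$, and
\[
2(P_k-h_kp_k)=(1-h_k)(P_k+p_k)+(1+h_k)(P_k-p_k).
\]
So $h_kp_k\preceq P_k\preceq\|p_k\|\,C_2^DU$ by (\ref{eq:theta}). Adding these bounds, we obtain a computable integer $C_3$ with
\begin{equation}\label{eq:v}
v^D\preceq C_3^D\,U .
\end{equation}

\noindent{\it Step 3: bounding $U$ by a constant.}
By part iii of Lemma \ref{lem:sos}, by (\ref{eq:v}), and since $4\lambda C_3\le1$,
\[
U\preceq4^D+(2\lambda)^Dv^D\preceq4^D+2^{-D}U .
\]
Hence $U\preceq2\cdot4^D$, and (\ref{eq:theta}) gives $\Theta_r\preceq b^{2r}$ with $b=(8C_2)^2$. This holds for infinitely many $r$, so Proposition \ref{pr:crit} completes the proof.\hfill$\Box$

\subsection{Proof of part ii of Theorem \ref{th:polytope}}

We substitute (\ref{eq:param}) and work with polynomials in $(y,z,u,u')$. The constraints $1\pm h_k$ become the constant $1$, so their terms can be merged into $\sigma_0$. The next lemma says that the leading forms of the remaining terms cannot cancel in high degree.

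\begin{lemma}\label{lem:nocancel}
Suppose that $\nu_D^{1/D}\to\infty$. There is $D_1\ge3$ with the following property. Let $D\ge D_1$ be odd, and suppose that
\begin{equation}\label{eq:top}
\begin{array}{l}
\displaystyle\sum_j\ell_j\,\sigma_j(y_{S_j},z_j)+\sum_{j,i}\Big[\alpha_{ji}a_{ji}^D+(u-a'_{ji})\,\sigma_{ji}(u,a'_{ji})\Big]+\beta v^D\\[10pt]
\qquad\qquad+\,(u'-u)\,\sigma'(u,u')+(\lambda v-u')\,\sigma''(u',v)=0,
\end{array}
\end{equation}
where $\alpha_{ji},\beta\ge0$ and $\sigma_j,\sigma_{ji},\sigma',\sigma''$ are SOS forms of degree $D-1$. Then all these coefficients and forms are zero.
\end{lemma}
\begin{pf}
In this proof, $C$ denotes constants that are independent of $D$. Monomials divisible by $u'v$ can occur only in the last term of (\ref{eq:top}), so they do not occur at all. The last term also vanishes when $u'=\lambda v$. It therefore equals $c(\lambda^Dv^D-u'^D)$, where $c=\sigma''(1,0)\ge0$.

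There is a ball $\Omega$ on which all of $\ell_j$, $a_{ji}$, $u-a'_{ji}$, $v$ and $u'-u$ are at least $1$. To find it, take a large multiple of $(y^0,z^0,1/3,2/3)$ as the center. On $\Omega$, all terms of (\ref{eq:top}) other than the last are nonnegative, and their sum is at most $cC^D$. If $c=0$, then every term vanishes and we are done.

Otherwise, normalize so that $c=1$. Then $\alpha_{ji}\le C^D$, and $0\le\sigma_j\le C^D$ on $\Omega$. Lagrange interpolation on an equidistant grid in a cube inside $\Omega$ gives $\|\sigma_j\|\le C^D$, with a larger $C$. Now set $u=u'=0$ in (\ref{eq:top}). With $\alpha'_{ji}=\sigma_{ji}(0,1)$, we get
\[
(\lambda^D+\beta)\,y_1^D+\sum_jG_j=0,\qquad
G_j=\ell_j\sigma_j+\sum_{i\in I_j}\Big[\alpha_{ji}(z_j+y_i)^D-\alpha'_{ji}(z_j+y_i+\ell_j)^D\Big].
\]
No other term contains $z_j$, so $G_j$ does not depend on $z_j$. Modulo $\ell_j$, the coefficients of $z_j^D$ and $z_j^{D-1}$ in $G_j$ give
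\[
\sum_{i\in I_j}(\alpha_{ji}-\alpha'_{ji})=0,\qquad \sum_{i\in I_j}(\alpha_{ji}-\alpha'_{ji})\,y_i\equiv0\pmod{\ell_j}.
\]
By (\ref{eq:basis}), it follows that $\alpha_{ji}=\alpha'_{ji}$ for all $i\in I_j$. Setting $z_j=0$, we find
\[
G_j=\ell_j\Big[\sigma_j(y_{S_j},0)-\sum_{i\in I_j}\alpha_{ji}H(y_i+\ell_j,\,y_i)\Big].
\]
The bracket is a form in $y_{S_j}$ of norm at most $C^D$. Since $\lambda^D+\beta\ge\lambda^D$, this shows that $\nu_D\le(C/\lambda)^D$. That is false for large $D$.
\end{pf}

Now let $f-\rho\in\A$, and substitute (\ref{eq:param}) in a certificate. Every nonzero term other than $\sigma_0$ has odd degree. Let $D$ be the largest of these degrees. Suppose that $D>\max\{D_1,\deg f\}$. Then $\sigma_0$, whose degree is even, has degree less than $D$. So the parts of degree $D$ form a nontrivial identity (\ref{eq:top}), contrary to Lemma \ref{lem:nocancel}. Therefore
\begin{equation}\label{eq:bounded}
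\mbox{after the substitution, all terms have degree at most }\max\{D_1,\deg f\}.
\end{equation}

First take $f=-v^{2k}$ with $2k\ge D_1$. By (\ref{eq:bounded}) and parity, the leading form of $\sigma_0$ would be $-y_1^{2k}$, which is impossible. Hence $\rho^*(\infty)=-\infty$ for this objective.

Next take $f=f_1f_2$, and suppose that $\rho^*(\infty)=0$. Fix $(y,z)=(y^0,z^0)$, and use $s=f_1$ and $t=f_2$ as coordinates in the $(u,u')$-plane. For every $\epsilon>0$ we obtain an identity
\[
st+\epsilon=\sigma_0+\sum_kg_k\sigma_k+s\sigma'+t\sigma'' ,
\]
where the $g_k$ are the remaining constraints, which are positive at $s=t=0$. By (\ref{eq:bounded}), the SOS multipliers have degrees bounded independently of $\epsilon$. On a small closed disc, $s$, $t$ and all $g_k$ are positive, so the multipliers stay bounded as $\epsilon\to0$. Passing to a limit, we obtain such an identity with $\epsilon=0$.

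We finish with a standard local argument. Evaluation at the origin shows that $\sigma_0$ and the $\sigma_k$ vanish there, and hence vanish to second order. The linear terms then give $\sigma'(0)=\sigma''(0)=0$, so $s\sigma'+t\sigma''$ vanishes to third order. Comparing quadratic terms, we find that $st$ is positive semidefinite, which is false. Hence $\rho^*(\infty)<0$.\hfill$\Box$

\section{From counter machines to sparse linear systems}\label{sec:machine}

\begin{theorem}\label{th:machine}
Given $e\in\N$, one can compute an integer $C_0$ and a sparse linear system, with $N$ and $J$ independent of $e$, such that the following hold.
\begin{enumerate}
\item If $W_e$ is infinite, then $\nu_D\le C_0^D$ for infinitely many odd $D$.
\item If $W_e$ is finite, then $\nu_D^{1/D}\to\infty$.
\end{enumerate}
\end{theorem}

By duality, $\nu_D$ is large when a certain system of linear equations has a good approximate solution of degree $D$. We encode a computation in such equations and then bring them to the required form in two steps. The {\it residual} of a tuple of polynomials in a system of equations is the largest norm of the difference between the two sides of an equation.

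\subsection{Linear equations with affine substitutions}

A {\it counter machine} has states $1,\ldots,M$ and counters $\gamma_1,\ldots,\gamma_d\in\N$. Each state $s$ acts on one counter $\gamma_{i(s)}$. An {\it increment state} adds $1$ to it and moves to a state $s^+$. A {\it test state} moves to a state $s^0$ if the counter is zero; otherwise it subtracts $1$ and moves to $s^+$. There is no halting instruction. On input $e$, the machine starts in state $1$ with $\gamma_2=e$ and all other counters zero. Let $\gamma_1(t)$ be the value of $\gamma_1$ after $t$ steps, and put
\[
w_\tau=\sum_{t<\tau}\gamma_1(t).
\]

\begin{lemma}\label{lem:machine}
There is a counter machine with the following behavior on input $e$. If $W_e$ is infinite, then $w_\tau\le\tau$ for infinitely many $\tau$. If $W_e$ is finite, then $w_\tau/\tau\to\infty$.
\end{lemma}

The proof is in Appendix \ref{sec:appendix}. Fix this machine. Let $x=(x_0,\ldots,x_d)$, and define a linear operator $T$ on $\R[x]^M$ by
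\[
T\big(x_0^tx^\gamma\be_s\big)=2^{-\gamma_1}\,x_0^{t+1}x^{\gamma'}\be_{s'} ,
\]
where $x^\gamma=x_1^{\gamma_1}\cdots x_d^{\gamma_d}$ and the configuration $(s',\gamma')$ is the successor of $(s,\gamma)$. Then $\|Tp\|\le\|p\|$ for all $p$. The vector $\mathbf c=x_2^e\be_1$ satisfies $\|T^\tau\mathbf c\|=2^{-w_\tau}$.

We express the equation $p=\mathbf c+Tp$ by affine substitutions. Take unknown polynomials $\phi$, $p_s$ and $g_s$ $(s=1,\ldots,M)$, and abbreviate
\[
\phi^\circ(x_2)=\phi(0,0,x_2,0,\ldots,0),\qquad
\hat p_s=p_s(x_0,x_1/2,x_2,\ldots,x_d),\qquad
\check p_s=\hat p_s|_{x_{i(s)}=0}.
\]
We impose the normalization $\phi^\circ(1)=1$ and the equations
\begin{eqnarray}
&&\phi^\circ(2x_2)=2^e\phi^\circ(x_2),\label{eq:init}\\
&&g_s=x_{i(s)}\hat p_s\ \ \mbox{(increment states)},\qquad \hat p_s-\check p_s=x_{i(s)}g_s\ \ \mbox{(test states)},\label{eq:step}\\
&&p_s-\delta_{s1}\phi^\circ=x_0\Big(\sum_{t:\,t^+=s}g_t+\sum_{t:\,t^0=s}\check p_t\Big),\label{eq:flow}
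\end{eqnarray}
where $\delta_{s1}$ is the Kronecker symbol. If (\ref{eq:step}) holds exactly, then the right-hand side of (\ref{eq:flow}) is $(Tp)_s$.

Suppose that these equations hold with residual $\eta$. Since $|2^k-2^e|\ge1$ for $k\ne e$, equation (\ref{eq:init}) and the normalization give $\|\phi^\circ-x_2^e\|\le2\eta$. Each $g_s$ is within $\eta$ of the exact solution of (\ref{eq:step}). Hence
\begin{equation}\label{eq:R}
\|\mathbf c+Tp-p\|\le C\eta
\end{equation}
for a computable constant $C$.

Next we remove the multiplications by variables. Each equation in (\ref{eq:step}) and (\ref{eq:flow}) has the shape $P=x_iP'$. Introduce a variable $\omega$ and, for each such equation, a new unknown $q(x,\omega)$. Replace the equation by
\begin{equation}\label{eq:mult}
q(x,2\omega)=2q(x,\omega),\qquad P=q(x,x_i),\qquad P'=q(x,1).
\end{equation}
The choice $q=\omega P'$ gives the residual $\|P-x_iP'\|$. Conversely, suppose that (\ref{eq:mult}) holds with residual $\eta$. By the first equation, the part of $q$ that is not linear in $\omega$ has norm at most $\eta$. Therefore $\|P-x_iP'\|\le4\eta$.

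We regard the old unknowns as polynomials in $(x,\omega)$ that are always evaluated at $\omega=0$. Finally, we introduce a separate unknown for every occurrence of an unknown composed with an affine map. This changes residuals by at most a computable factor. After renaming, we have unknown polynomials $p_1,\ldots,p_k$ in a vector of variables again called $x$, a normalization $p_1(x^\circ)=1$ at a fixed point $x^\circ$, and equations of the two types
\begin{equation}\label{eq:E}
p_a=p_b\circ A\quad(A\mbox{ affine}),\qquad\qquad \sum_{a=1}^kc_ap_a=0 .
\end{equation}
All data are rational, and only the coefficient $2^e$ depends on $e$. Let $\delta_D$ be the infimum of the residual over normalized tuples of polynomials of degree less than $D$.

\begin{lemma}\label{lem:delta}
There is a computable $c>0$ such that $\delta_D\ge c\,2^{-w_D}$ for all $D\ge 1$. Moreover, $\delta_D\le2^{-w_\tau}$ whenever $\tau\ge1$ and $D>e+2\tau$.
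\end{lemma}
\begin{pf}
Take a normalized tuple of degree less than $D$ and residual $\eta$. Let $p\in\R[x]^M$ be the vector of its original unknowns $p_s$, and let $R=\mathbf c+Tp-p$. By the discussion above, $\|R\|\le C\eta$ with $C$ computable. Let a superscript $(t)$ denote the part of degree $t$ in $x_0$. Then
\[
p^{(0)}=\mathbf c-R^{(0)},\qquad p^{(t)}=Tp^{(t-1)}-R^{(t)}\quad(t\ge1),\qquad p^{(D)}=0 .
\]
So $T^D\mathbf c=\sum_{t\le D}T^{D-t}R^{(t)}$, and hence $2^{-w_D}\le\|R\|$. This proves the lower bound.

For the upper bound, take $\phi=x_2^e$ and $p=\sum_{t<\tau}T^t\mathbf c$. Define the $g_s$ by (\ref{eq:step}), put $q=\omega P'$ in (\ref{eq:mult}), and give the remaining unknowns their intended values. All degrees are at most $e+2\tau$. The only error is $\mathbf c+Tp-p=T^\tau\mathbf c$.
\end{pf}

\subsection{Reduction to a single form}

We now remove the linear combinations from (\ref{eq:E}). The idea is to store the unknowns as first derivatives of one form $L(t,x,\zeta)$ of degree $D$, where $t$ is a scalar and $\zeta=(\zeta_0,\ldots,\zeta_k)$. Let $\be_0,\ldots,\be_k$ be the unit vectors of the $\zeta$-space. For an affine map $A$, write $\tilde A(t,x)=tA(x/t)$, which is linear. To the equations (\ref{eq:E}) we associate, respectively, the following identities in $(t,x,u)$, where $u$ is a scalar:
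\begin{equation}\label{eq:G1}
L(t,x,u\be_a)=L(t,\tilde A(t,x),u\be_b),\qquad\quad L\Big(t,x,u\sum_ac_a\be_a\Big)=L(t,x,0).
\end{equation}
We add two more identities,
\begin{equation}\label{eq:G2}
L(t,tx^\circ,u\be_0)=L(t+u,0,0),\qquad\quad L(t,tx^\circ,u\be_0-u\be_1)=L(t,0,0).
\end{equation}
Let $\delta'_D$ be the infimum of the residual of (\ref{eq:G1}) and (\ref{eq:G2}) over forms $L$ of degree $D$ with $L(1,0,0)=1$.

\begin{lemma}\label{lem:single}
For $D\ge3$ we have $\min\{1,\delta_D\}\le\delta'_D\le D\,\delta_D$.
\end{lemma}
\begin{pf}
Let $L$ have residual $\eta\le1$, and put $p_a(x)=(\partial L/\partial\zeta_a)(1,x,0)$ for $a=0,\ldots,k$. In each identity, take the coefficient of $u^1$ and set $t=1$. This does not increase norms. From (\ref{eq:G1}), the tuple $(p_1,\ldots,p_k)$ has residual at most $\eta$ in (\ref{eq:E}). From (\ref{eq:G2}),
\[
|p_0(x^\circ)-D|\le\eta,\qquad |p_0(x^\circ)-p_1(x^\circ)|\le\eta .
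\]
So $p_1(x^\circ)\ge D-2\ge1$. Dividing the tuple by this number shows that $\delta_D\le\eta$.

Conversely, given a normalized tuple, put $\tilde p_a(t,x)=t^{D-1}p_a(x/t)$ and
\[
L=(t+\zeta_0)^D+D\sum_{a=1}^k\zeta_a\,\tilde p_a(t,x)+\zeta_1\big(H(t+\zeta_0,t)-Dt^{D-1}\big).
\]
The last term vanishes when $\zeta_0=0$. Hence the residual of (\ref{eq:G1}) is $D$ times that of (\ref{eq:E}). The first identity in (\ref{eq:G2}) holds exactly. So does the second, because $\tilde p_1(t,tx^\circ)=t^{D-1}$ and $(t+u)^D-uH(t+u,t)=t^D$.
\end{pf}

\subsection{The sparse linear system}

Each identity in (\ref{eq:G1}) and (\ref{eq:G2}) has the shape $L\circ A_\iota=L\circ B_\iota$. Here $A_\iota$ and $B_\iota$ are linear maps from the $(t,x,u)$-space $E'$ to the $(t,x,\zeta)$-space $E_o$. Form a directed graph with a vertex $o$ and, for each $\iota$, two vertices $\iota'$ and $\iota''$ and three arrows labelled by linear maps:
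\[
\iota'\xrightarrow{\ A_\iota\ }o,\qquad \iota''\xrightarrow{\ B_\iota\ }o,\qquad \iota'\xrightarrow{\ \mathrm{id}\ }\iota'' .
\]
Any two vertices are joined by at most one arrow. Attach the space $E_o$ to $o$, and a copy $E_a$ of $E'$ to every other vertex $a$. Identify $E=\bigoplus_aE_a$ with $\R^N$ so that the first unit vector is $(1,0,0)\in E_o$.

For each arrow $a\to b$, with label $G$, and each unit vector $\be$ of $E_a$, we include in our system the pair
\[
\ell_j=\langle\be-G\be,\,y\rangle,\qquad S_j=\mbox{the set of coordinates of }E_a\oplus E_b .
\]
Listing an arrow into $o$ first, we obtain a sparse linear system. The numbers $N$ and $J$ do not depend on $e$.

\begin{lemma}\label{lem:dual}
With the convention $1/\infty=0$, we have $\delta'_D\lesssim1/\nu_D$ and $1/\nu_D\le D\,\delta'_D$.
\end{lemma}
\begin{pf}
By linear programming duality,
\[
1/\nu_D=\min_\Lambda\ \max_{j,\alpha}|\Lambda(\ell_jy^\alpha)| ,
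\]
where $\Lambda$ ranges over the linear functionals on forms of degree $D$ with $\Lambda(y_1^D)=1$, and $y^\alpha$ over the monomials of degree $D-1$ in $y_{S_j}$. The formula $F(\xi)=\Lambda(\langle\xi,y\rangle^D)$ identifies these functionals with the forms $F$ of degree $D$ on $E$ that take the value $1$ at the first unit vector.

Let $\eta(F)$ be the largest norm of the directional derivatives $\partial_{\be-G\be}F$, each restricted to its subspace $E_a\oplus E_b$. The coefficients of such a restriction are the numbers $D\binom{D-1}{\alpha}\Lambda(\ell_jy^\alpha)$. Therefore
\[
1/\nu_D\le\inf_F\eta(F)\le DN^D/\nu_D .
\]

Given $F$, let $F_a$ be its restriction to $E_a$. For an arrow $a\to b$ and $\xi\in E_a$, we have
\[
F_a(\xi)-F_b(G\xi)=\sum_{\be}\xi_{\be}\int_0^1(\partial_{\be-G\be}F)\big(\theta\xi+(1-\theta)G\xi\big)\,d\theta .
\]
By (\ref{eq:subst}), $\|F_a-F_b\circ G\|\lesssim\eta(F)$. Combining the three arrows belonging to $\iota$ gives $\|F_o\circ A_\iota-F_o\circ B_\iota\|\lesssim\eta(F)$. Hence $\delta'_D\lesssim1/\nu_D$.

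Conversely, given $L$ with $L(1,0,0)=1$, put $L_o=L$ and $L_{\iota'}=L_{\iota''}=L\circ A_\iota$. For $\xi=(\xi_a)\in E$, define
\[
F(\xi)=\sum_aL_a(\xi_a)+\sum_{a\to b}\Big[L_b(\xi_b+G\xi_a)-L_b(\xi_b)-L_b(G\xi_a)\Big].
\]
The bracket for an arrow $a\to b$ vanishes if $\xi_a=0$ or $\xi_b=0$. So $F$ agrees with $L$ on $E_o$. On $E_a\oplus E_b$, for an arrow $a\to b$, it equals
\[
L_b(\xi_b+G\xi_a)+(L_a-L_b\circ G)(\xi_a).
\]
The first term is constant in every direction $\be-G\be$. The form $L_a-L_b\circ G$ is either $0$ or $L\circ A_\iota-L\circ B_\iota$. Thus $\eta(F)$ is at most $D$ times the residual of $L$, and $1/\nu_D\le D\delta'_D$.
\end{pf}

\noindent{\it Proof of Theorem \ref{th:machine}\ }:
Suppose that $W_e$ is infinite. If $w_\tau\le\tau$ and $\tau\ge3$, let $D$ be the odd number in $\{\tau-1,\tau\}$. Then $w_D\le w_\tau\le2D$. By Lemmas \ref{lem:machine} and \ref{lem:delta}, we therefore have $\delta_D\ge c\,4^{-D}$ for infinitely many odd $D$. For these $D$, Lemmas \ref{lem:single} and \ref{lem:dual} give $\nu_D\le C_0^D$. The integer $C_0$ is computed from $c$ and the constant in Lemma \ref{lem:dual}, without knowing which case occurs.

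Suppose that $W_e$ is finite, and take $\tau=\lfloor(D-e-1)/2\rfloor$. For large $D$, the same lemmas give $1/\nu_D\le D^2\,2^{-w_\tau}$. Since $w_\tau/\tau\to\infty$, it follows that $\nu_D^{1/D}\to\infty$.\hfill$\Box$

\section{Concluding Remarks}\label{sec:conclusion}

Several earlier works study what happens when the multipliers in (\ref{eq:cert}) are restricted. Roebers, Vera and Zuluaga \cite{RVZ} show that multipliers which are univariate in the constraints suffice when a ball constraint is available. Josz \cite{Josz} shows that convergence can be lost when SOS polynomials are replaced by sums of binomial squares. Nie, Qu, Tang and Zhang \cite{NQTZ} characterize exactness of the correlatively sparse hierarchy at a given order. In that hierarchy $\sigma_0$ is sparse too. In our setting $\sigma_0$ is dense, and the obstruction lies in the leading forms.

Completeness for $\Pi_2$ is known for an exact-value problem in noncommutative polynomial optimization \cite{MNY}, where the optimal value itself is not computable. Two ideas in Section \ref{sec:machine} have older sources. Configurations of counter machines were represented by monomials in \cite{MM}. Undecidability results for linear partial differential and difference equations appear in \cite{DL,AP}. Our argument needs, in addition, control of approximate solutions, and the passage from equations to the inequalities (\ref{eq:polytope}).

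For practice, Proposition \ref{pr:examples} gives a simple rule: state lower and upper bounds on every variable as constraints, even when they are redundant. Theorem \ref{th:main} shows that no general test can decide when they may be omitted. Our results do not describe the output of a floating-point solver, for which see \cite{MWT,LM}.

We have not tried to make $n_0$ and $m_0$ small. The polytope (\ref{eq:polytope}) uses some inequalities with many variables, and we do not know whether convergence is decidable when every inequality involves at most two.

\appendix
\section{A proof of Lemma \ref{lem:machine}}\label{sec:appendix}

Let $P(e,k)$ state that the $k$-th step of the enumeration of $W_e$ produces a new element. This predicate is decidable, and it holds for infinitely many $k$ exactly when $W_e$ is infinite. Counter machines can compute every computable function \cite{Minsky}.

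Our machine works in rounds $k=1,2,\ldots$ and has a counter $\kappa$ that serves as a clock. In round $k$ it evaluates $P(e,k)$, using counters other than $\gamma_1$ and $\kappa$. If $P(e,k)$ is false, it increments $\gamma_1$. If $P(e,k)$ is true, it counts $\gamma_1$ down to zero and then makes a {\it pause}. In a pause, it computes $2\kappa^2$ in a spare counter and counts that counter down, leaving $\gamma_1$ untouched and restoring $\kappa$. Outside the pauses, every instruction is followed by an increment of $\kappa$.

When a pause begins, the machine has made $2\kappa$ steps outside pauses, and $\gamma_1$ has never exceeded the present value of $\kappa$. Since $\gamma_1=0$ during pauses, the time $\tau$ at which this pause ends satisfies $w_\tau\le2\kappa^2\le\tau$. If $W_e$ is infinite, there are infinitely many pauses. If $W_e$ is finite, then from some round on $\gamma_1$ never decreases and grows by one in each round. In that case $\gamma_1(t)\to\infty$, and so $w_\tau/\tau\to\infty$.\hfill$\Box$

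\end{document}
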